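# Bethe reconstruction in the spin-glass phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of couplings from the inverse correlation matrix (naive mean-field, TAP and Bethe reconstruction) in the zero-field Sherrington–Kirkpatrick model with Gaussian couplings, at fixed inverse temperature $\beta$ and for $N\to\infty$ spins. A sum rule shows that the regression slope of the reconstructed on the true couplings is asymptotically one plus a thermal variance. We deduce that the overlap between the two sets of couplings stays bounded away from zero at every temperature. The reconstruction is asymptotically exact if and only if $\beta\le1$. For $\beta>1$, with probability arbitrarily close to one, the slope stays above one and the overlap stays below one, so no rescaling removes the error. These results hold for exact correlations and for $N^{1+\gamma}$ independent samples, with any fixed $\gamma>0$. In contrast, the overlap of the Sessak–Monasson reconstruction from exact correlations tends to zero for every $\beta>1$.

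---

Inferring interactions from correlations is a common task in the analysis of neural recordings and protein sequences, and its standard model is the inverse Ising problem [1]. The fastest methods invert the correlation matrix once and read the couplings off its entries. They are derived for systems with a single thermodynamic state, a condition that can rarely be checked on data. One such method is Bethe reconstruction, introduced by Nguyen and Berg [2] and by Ricci-Tersenghi [3]. Testing it on a Sherrington–Kirkpatrick (SK) model [4] of 20 spins, Nguyen and Berg noticed that the reconstructed couplings keep some overlap with the true ones in the glassy regime.

In this note, we ask whether that overlap survives in large systems, where the number of states diverges. We show that it does, at every temperature, and that the reconstruction nevertheless ceases to be exact precisely at the glass transition.

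Consider the measure
$$p(s)=\frac1Z\exp\sum_{i<j}J_{ij}s_is_j ,\qquad s\in\{\pm1\}^N, \tag{1}$$
with independent couplings $J_{ij}=J_{ji}\sim\mathcal N(0,\beta^2/N)$ and $J_{ii}=0$. Write $\langle\cdot\rangle$ for the average under $p$, and set $C=\langle ss^{T}\rangle$ and $K=C^{-1}$. The reconstructions we study are
$$\hat J_{ij}=\theta(-K_{ij})\quad(i\ne j),\qquad \hat J_{ii}=0. \tag{2}$$
The choice $\theta(x)=x$ gives the naive mean-field and Thouless–Anderson–Palmer (TAP) reconstructions [5], which coincide at zero field. The choice $\theta(x)=\frac12\operatorname{arcsinh}2x$ gives Bethe reconstruction. Both functions are 1-Lipschitz and satisfy $|\theta(x)-x|\le x^2$.

Let $\|\cdot\|$ be the operator norm and $\|\cdot\|_F$ the Frobenius norm. We assess a reconstruction by its slope $a$, its overlap $r$, and the relative deviation $d$ used in [2]:
$$a=\frac{\operatorname{tr}\hat JJ}{\|J\|_F^2},\qquad r=\frac{\operatorname{tr}\hat JJ}{\|\hat J\|_F\|J\|_F},\qquad d=\frac{\|\hat J-J\|_F}{\|J\|_F}. \tag{3}$$

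The rigorous results on (2) that we know of concern high temperatures. For $\beta<1$, El Alaoui and Gaitonde [7] and Brennecke, Schertzer, Xu and Yau [8] showed that $C$ is close to $((1+\beta^2)I-J)^{-1}$, which makes (2) asymptotically exact. An extension to part of the replica-symmetric phase in a field is given in [9]. At low temperatures the evidence has been numerical [2, 6, 10], and it has also been read as a complete loss of correlation with the true couplings [11]. The remedy proposed in [11, 12] is to sort the samples into states first. Algorithms that use entire configurations are known to learn the SK model at low temperature [13], but this says nothing about the entries of $C^{-1}$.

Our answer involves the observable
$$\tau(s)=\frac1N\,s^{T}Ks,\qquad \langle\tau\rangle=1,\qquad V=\langle\tau^2\rangle-1\ge0. \tag{4}$$
The quantity $N^2\langle\tau^2\rangle$ is Mardia's multivariate kurtosis [14] of the measure (1). Throughout, $\beta>0$ is fixed and $N\to\infty$. Limits of random variables are in probability, and "with high probability" means with probability tending to one.

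**Theorem.** *Let $\hat J$ be the naive mean-field, TAP or Bethe reconstruction (2) of the model (1).*

1. *For every $\beta$, $\;a=1+V+o(1)$.*
2. *For every $\beta$ there are constants $r_0>0$ and $d_0<\infty$ such that $r\ge r_0$ and $d\le d_0$ with high probability.*
3. *If $\beta\le1$, then $d\to0$, and hence $a\to1$ and $r\to1$.*
4. *If $\beta>1$, then for every $\delta>0$ there is $\varepsilon>0$ such that, for all large $N$,*
$$\mathbb P\,(a\ge1+\varepsilon\ \text{ and }\ r\le1-\varepsilon)\ge1-\delta .$$

Since $d\ge|a-1|$, the deviation tends to zero exactly when $\beta\le1$. The case $\beta<1$ follows from [7, 8]; our contribution is the range $\beta\ge1$.

We use four known facts. Here $R_{\ell\ell'}=s^\ell\cdot s^{\ell'}/N$ is the replica overlap of independent samples from $p$.

* **(A)** $\|J\|\to2\beta$, and each moment of $\|J\|$ is bounded in $N$. The matrix with off-diagonal entries $J_{ij}^2-\beta^2/N$ and zero diagonal has operator norm $o(1)$. These are standard bounds on Wigner matrices [15].
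* **(B)** For $\beta<1$, $\mathbb E\|((1+\beta^2)I-J)C-I\|_F^2$ is bounded in $N$ [7, Theorem 1.3].
* **(C)** For $\beta=1$, $\mathbb E\langle\exp(cN^{1/3}|R_{12}|)\rangle\le2$ for some $c>0$ (Du and Huang [16, Theorem 1.5]).
* **(D)** The array $S_{\ell\ell'}=|R_{\ell\ell'}|$ converges in law. In the limit, $S_{12}$ is distributed according to the Parisi measure $\zeta$. Given the overlaps of the first $k$ replicas, $S_{1,k+1}$ has law $\frac1k\big(\zeta+\sum_{\ell=2}^k\delta_{S_{1\ell}}\big)$ (Aronow and Lopatto [17, Theorems 1.1 and 1.2]). The support of $\zeta$ contains $0$ [18], and $\zeta\ne\delta_0$ for $\beta>1$ [19].

Parts 1 and 2 need only (A). Below, $c$ denotes positive constants independent of $N$.

We begin with the identity behind the theorem. Put $u=Ks$, so that $\langle uu^T\rangle=K$, and write $\partial_{kl}=\partial/\partial J_{kl}$. Differentiating $K=C^{-1}$ gives
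$$\partial_{kl}K=-\big\langle(s_ks_l-C_{kl})\,uu^T\big\rangle . \tag{5}$$
Hence $\|\partial_{kl}K\|\le2\|K\|$, and
$$\partial_{ij}K_{ij}=-\langle s_iu_i\,s_ju_j\rangle+C_{ij}K_{ij}. \tag{6}$$
The right-hand side of (6) vanishes for $i=j$, and its sum over all $i,j$ is $N-N^2\langle\tau^2\rangle$. Since $K$ and its derivatives grow at most exponentially in $J$, Gaussian integration by parts yields the sum rule
$$\frac{\mathbb E\sum_{i<j}(-K_{ij})J_{ij}}{\mathbb E\sum_{i<j}J_{ij}^2}=1+\frac N{N-1}\,\mathbb E\,V . \tag{7}$$
It is exact for every $N\ge2$ and every temperature. On average, matrix inversion never attenuates the couplings.

To turn (7) into a statement about the overlap, we need an upper bound on $K$. Define the local fields $y_i=\sum_jJ_{ij}s_j$ and
$$g_i=s_i-\tanh y_i,\qquad D_i=\langle\operatorname{sech}^2y_i\rangle,\qquad \Gamma=1+\|J\|+\|J\|^2 ,$$
and let $D=\operatorname{diag}(D_i)$. The $g_i$ are the residuals of pseudo-likelihood estimation. We bound their covariance in the manner of Chatterjee [20] and then apply the Cramér–Rao argument.

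**Lemma 1.** *For any couplings and any set $A$ of configurations,*
$$K\preceq\Gamma D^{-2},\qquad K_{ii}\le\frac1{D_i},\qquad \langle1_A\tau\rangle\ge\frac{e^{-4\|J\|}}{\Gamma}\,p(A)^2 . \tag{8}$$

*Proof.* Let $\nabla_iF=\frac12(F|_{s_i=1}-F|_{s_i=-1})$. Conditioning on all spins but $s_i$ gives $\langle g_iF\rangle=\langle\operatorname{sech}^2y_i\,\nabla_iF\rangle$. Thus $\langle gs^T\rangle=D$, and $G=\langle gg^T\rangle$ has diagonal $D$.

For $i\ne j$, Taylor's formula gives $|\nabla_ig_j+J_{ij}\operatorname{sech}^2y_j|\le J_{ij}^2$. With $Y=\operatorname{diag}(\operatorname{sech}^2y_i)$ we therefore have
$$G=D-\langle YJY\rangle+E,\qquad |E_{ij}|\le J_{ij}^2 .$$
As $\|E\|\le\max_i\sum_jJ_{ij}^2\le\|J\|^2$, it follows that $\|G\|\le\Gamma$. The covariance matrix of $g-Du$ is $G-DKD$. Hence $DKD\preceq G$, which gives the first two bounds.

For the third, Jensen's inequality and $\frac1N\sum_i|y_i|\le\|J\|$ give, for every $s$,
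$$s\cdot g\ge\sum_i(1-\tanh|y_i|)\ge\sum_ie^{-2|y_i|}\ge Ne^{-2\|J\|}.$$
Also $(s\cdot g)^2\le N\tau\;g^TCg$ and $\langle g^TCg\rangle=\operatorname{tr}CG\le N\Gamma$. By the Cauchy–Schwarz inequality, $\langle1_A\,s\cdot g\rangle^2\le N^2\Gamma\langle1_A\tau\rangle$. ∎

The local fields are controlled by removing one spin. Let $\langle\cdot\rangle'$ be the average in the system without spin 1. For a function $F$ of $s_2,\dots,s_N$,
$$\langle F\rangle=\frac{\langle F\cosh y_1\rangle'}{Z'},\qquad Z'=\langle\cosh y_1\rangle'\ge1 . \tag{9}$$
Let $\mathbb E_1$ be the Gaussian average over $J_{12},\dots,J_{1N}$. Under $\mathbb E_1$, the values of $y_1$ at two fixed configurations are centred Gaussians of variance $v=\beta^2(N-1)/N$. Their correlation coefficient is the normalized overlap $R'$ of the two configurations on sites $2,\dots,N$, which differs from the full overlap by at most $2/N$.

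By (9), $\mathbb E\,D_i^{-k}\le\mathbb E\langle\cosh^{2k}y_i\rangle\le\mathbb E_1\cosh^{2k+1}y_1$ is bounded for each $k\geq 1$. Lemma 1 and (A) then give $\mathbb E\|K\|^k\le c_kN$ for every $k$. Applying this to higher moments and using Jensen's inequality, we obtain
$$\mathbb E\|K\|^k\le N^{o(1)}\quad\text{for every fixed }k. \tag{10}$$

From now on, $\sigma$ is a reference configuration drawn from $p$, and $\mathbb P$ and $\mathbb E$ refer to the pair $(J,\sigma)$. For a function $\phi:\mathbb R\to\mathbb R$ we write
$$\phi_i=\phi(y_i(\sigma)),\qquad\bar\phi=\frac1N\sum_i\phi_i,\qquad\tau_\phi(s)=\frac1N\sum_i\phi_is_iu_i .$$

**Lemma 2.** *Let $\phi\ge0$ be bounded and Lipschitz, and let $z$ be a standard Gaussian. Then $b_--o(1)\le\bar\phi\le b_++o(1)$, where*
$$b_-=e^{-\beta^2}\,\mathbb E\,\phi(\beta z),\qquad b_+=e^{\beta^2/2}\,\mathbb E[\phi(\beta z)\cosh\beta z].$$

*Proof.* Put $y=y_1(\sigma)$. Let $\mathcal F$ be generated by $\sigma_2,\dots,\sigma_N$ and the couplings among these sites. By (9), the conditional law of the first row of $J$ given $\mathcal F$ is its Gaussian law reweighted by $\rho=\cosh y/Z'$. For every $s$,
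$$\mathbb E_1[\cosh y_1(s)\mid y]=e^{v(1-R'^2)/2}\cosh(R'y)\le e^{\beta^2/2}\cosh y .$$
Jensen's inequality and $Z'\ge1$ thus give $e^{-\beta^2/2}\le\mathbb E_1[\rho\mid y]\le\cosh y$. Hence $\mathbb E[\phi_1\mid\mathcal F]$ lies in $[b_-,b_+]$ up to a deterministic $o(1)$.

Deleting site 1 from the sum $\bar\phi$ and from all its local fields changes $\bar\phi$ by at most $c(1+\sum_j|J_{1j}|)/N$, and makes it $\mathcal F$-measurable. By symmetry between sites, for any Lipschitz $f\ge0$,
$$b_-\mathbb Ef(\bar\phi)-o(1)\le\mathbb E[f(\bar\phi)\phi_1]=\mathbb E[f(\bar\phi)\bar\phi]\le b_+\mathbb Ef(\bar\phi)+o(1).$$
Taking $f(x)=(b_--x)_+$ and $f(x)=(x-b_+)_+$ shows that $\mathbb Ef(\bar\phi)^2\to0$ in both cases. ∎

Apply Lemma 2 to $\phi=\min(\cosh^8,m)$ and average over $\sigma$. The constant $b_+$ is bounded uniformly in $m$. By (9), the part removed by the truncation has expectation tending to zero as $m\to\infty$, uniformly in $N$. With Lemma 1 this gives, with high probability,
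$$\|\hat J\|_F^2\le\operatorname{tr}K^2\le\Gamma^2\sum_iD_i^{-4}\le\Gamma^2\sum_i\langle\cosh^8y_i\rangle\le cN . \tag{11}$$

We next show that the sum rule holds for individual realizations of the couplings, and also when the sites are weighted by their local fields.

**Lemma 3.** *Let $\phi$ be bounded, with a bounded continuous derivative. Then*
$$\frac1{\beta^2N}\sum_{i\ne j}\phi_i\phi_j\hat J_{ij}J_{ij}=\langle\tau_\phi^2\rangle+o(1). \tag{12}$$

*Proof.* With $\Phi=\operatorname{diag}(\phi_i)$, so that $\tau_\phi=s^T\Phi Ks/N$, define
$$X=\frac1N\sum_{i\ne j}\phi_i\phi_j\Big(\frac{J_{ij}K_{ij}}{\beta^2}+\frac{\langle s_iu_is_ju_j\rangle}N\Big)=\frac{\operatorname{tr}\Phi J\Phi K}{\beta^2N}+\langle\tau_\phi^2\rangle-\frac{\operatorname{tr}\Phi^2K}{N^2}.$$
At fixed $\sigma$ we have $\|\partial_{kl}J\|=1$, $\|\partial_{kl}\Phi\|\le c$, $\|\partial_{kl}K\|\le2\|K\|$ and $|\partial_{kl}\ln p|\le2$. The second expression for $X$ therefore shows that
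$$|X|+|\partial_{kl}X|\le c\Lambda,\qquad\Lambda=(1+\|J\|)\|K\|^2 .$$

In $\mathbb EX^2$, expand one factor $X$ by its first expression and integrate by parts in the explicit $J_{ij}$. When the derivative falls on $K_{ij}$, the first term of (6) cancels $\langle s_iu_is_ju_j\rangle/N$. What remains comes from the second term of (6) and from the derivatives of $X\phi_i\phi_j$ and of the weight $p(\sigma)$. Each of these terms contains a factor $K_{ij}$. By (10) and (A),
$$\mathbb EX^2\le\frac c{N^2}\,\mathbb E\Big[\Lambda\sum_{i,j}|K_{ij}|\Big]\le\frac c{\sqrt N}\,\mathbb E\big[\Lambda\|K\|\big]\to0 .$$

Finally, $\operatorname{tr}\Phi^2K/N^2\to0$. Replacing $-K_{ij}$ by $\hat J_{ij}$ changes the left-hand side of (12) by at most $c\max_{ij}|J_{ij}|\,\|K\|^2=o(1)$. ∎

Since $\|J\|_F^2/\beta^2N\to1$, the choice $\phi=1$ in (12) proves part 1 of the theorem. Part 2 follows from $a\ge1-o(1)$, from $r=a\|J\|_F/\|\hat J\|_F$, and from (11). Note that (11) also gives $a\le c$ with high probability.

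We turn to part 3. For $W=(1+v)I-J$, or the same matrix with $\beta^2$ in place of $v$, the properties of $\theta$ give
$$\|\hat J-J\|_F\le\|W-K\|_F+\Big(\sum_{i,j}J_{ij}^4\Big)^{1/2}\le\|K\|\,\|CW-I\|_F+O(1). \tag{13}$$
For $\beta<1$ the claim follows from (B) and (10).

For $\beta=1$, let $\psi(y)=(1+v)\sinh y-y\cosh y$. Summing over $s_1$ gives the first column of $CW-I$:
$$(CW-I)_{11}=\frac{\langle\psi'(y_1)\rangle'}{Z'},\qquad(CW-I)_{j1}=\frac{\langle\psi(y_1)s_j\rangle'}{Z'}\quad(j\ge2).$$
The function $\psi$ is odd, and $\psi'(y)=v\cosh y-y\sinh y$ has mean zero under $\mathcal N(0,v)$. The Hermite expansions of $\psi'$ and $\psi$ therefore start in degrees at least 2 and 3. Their Gaussian correlations at two replicas are thus at most $cR'^2$ and $c|R'|^3$ in absolute value. Using $Z'\ge1$ and symmetry between columns,
$$\frac1N\,\mathbb E\|CW-I\|_F^2\le c\,\mathbb E\langle R'^2+NR'^4\rangle' .$$
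For a function $F\ge0$ of $R'$, (9) and Jensen's inequality give $\mathbb E_1\langle F\rangle\ge\langle F\rangle'\,\mathbb E_1Z'^{-2}\ge e^{-v}\langle F\rangle'$. By (C), the last display is then $O(N^{-1/3})$. So (13) yields $d\le N^{-1/6+o(1)}$, which proves part 3.

We now consider the glassy phase, $\beta>1$. The error there can be traced to spins that are frozen in one part of configuration space and fluctuate in another.

Write $R(s)=s\cdot\sigma/N$. Let $U$ be a relatively open subset of $[0,1]$ with $\zeta(U)>0$. By (D),
$$\limsup_{N}\ \mathbb E\big[(1-p(|R|\in U))^n\big]\le\prod_{k=1}^n\Big(1-\frac{\zeta(U)}k\Big),$$
and the product tends to zero as $n\to\infty$. Hence for each $\delta>0$ there is $w>0$ such that, for large $N$,
$$\mathbb P\big(p(|R|\in U)\ge w\big)\ge1-\delta . \tag{14}$$

For $q\in(0,1]$, put
$$A=\{s:|R(s)|\ge q\},\qquad\nu_i=p\big(s\in A,\ s_i\ne\operatorname{sgn}R(s)\big).$$
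The next lemma finds a positive fraction of sites whose fluctuations within $A$, measured by $\nu_i$, are negligible compared with $D_i$.

**Lemma 4.** *Let $\beta>1$, $q\in(0,1]$ and $\eta,\delta>0$. There are $\alpha>0$ and a smooth, compactly supported $\phi:\mathbb R\to[0,1]$ such that, for large $N$, with probability at least $1-\delta$,*
$$\bar\phi\ge\alpha,\qquad\frac1N\sum_i\phi_i\frac{\nu_i}{D_i}\le\eta\,\bar\phi . \tag{15}$$

*Proof.* Let $L\ge3$, and take $\phi$ supported in $[L,L+3]$ and equal to one on $[L+1,L+2]$. Constants in this proof do not depend on $L$. By Lemma 2, with high probability,
$$\bar\phi\ge\alpha:=\exp(-L^2/2\beta^2-cL). \tag{16}$$

Let $B=\{s:|R(s)|<q/16\}$. Since $0$ lies in the support of $\zeta$, (14) gives a $w>0$, independent of $L$, such that $p(B)\ge w$ with probability at least $1-\delta/3$. On this event the Cauchy–Schwarz inequality gives
$$1/D_i\le w^{-2}\langle1_B\cosh^2y_i\rangle .$$

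Consider site 1 and suppose $\phi_1>0$, so that $y=y_1(\sigma)\in[L,2L]$. Write $y_1(s)=R'y+\Delta(s)$, where $R'$ is the overlap of $s$ and $\sigma$ on sites $2,\dots,N$. Call $s$ regular if $|\Delta(s)|\le qL/8$, and set
$$\xi_1=\langle1_{\{s\text{ not regular}\}}\cosh^2y_1\rangle .$$

For large $N$, every $s\in A$ has $|R'|\ge7q/8$ and $\operatorname{sgn}R'=\operatorname{sgn}R$. If $s$ is regular and $|R'|\ge7q/8$, then $y_1(s)\operatorname{sgn}R'\ge3qL/4$. These two conditions do not involve $s_1$, so conditioning on the other spins gives
$$\nu_1\le e^{-3qL/2}+\xi_1 .$$
Every $s\in B$ has $|R'|\le q/8$, so a regular $s\in B$ has $|y_1(s)|\le3qL/8$. Thus $\langle1_B\cosh^2y_1\rangle\le e^{3qL/4}+\xi_1$. The same holds at every site with $\phi_i>0$. Using also $\nu_i\le1$, we obtain
$$\frac1N\sum_i\phi_i\frac{\nu_i}{D_i}\le w^{-2}\Big(e^{-3qL/4}\,\bar\phi+\frac{2e^L}N\sum_i\phi_i\xi_i\Big). \tag{17}$$

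Under $\mathbb E_1$, the variable $\Delta(s)$ is a centred Gaussian of variance at most $\beta^2$, independent of $y$. Applying (9) to both $\sigma$ and $s$,
$$\mathbb E[\phi_1\xi_1]\le e^{8L}\,e^{-L^2/2\beta^2}\max_{s,\sigma}\mathbb E_1\big[e^{3|\Delta|}1_{\{|\Delta|>qL/8\}}\big]\le c\exp\Big(8L-\frac{L^2}{2\beta^2}-\frac{q^2L^2}{256\beta^2}\Big).$$
Comparison with (16) shows that $e^L\,\mathbb E[\phi_1\xi_1]/\alpha\to0$ as $L\to\infty$, uniformly in $N$. For large enough $L$, Markov's inequality and (17) give (15). ∎

To prove part 4, fix $\delta>0$. Since $\zeta\ne\delta_0$, (14) provides $q>0$ such that $\langle R^2\rangle\ge2q^2$ with probability at least $1-\delta$. This inequality implies $p(A)\ge q^2$. If also $\|J\|\le3\beta$, Lemma 1 gives $\langle1_A\tau\rangle\ge\kappa$ for a constant $\kappa=\kappa(\beta,q)>0$.

Fix an integer $n>e^4/\delta$, and then $\eta>0$ so small that
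$$2\sqrt\eta\le\kappa/2,\qquad\lambda_0:=e^{-q^2/n}+128e\,\eta<1 . \tag{18}$$
Take $\phi$ and $\alpha$ from Lemma 4. Let $\Omega$ be the event that $\|J\|\le3\beta$, $\langle R^2\rangle\ge2q^2$ and (15) all hold. For large $N$, $\mathbb P(\Omega)\ge1-3\delta$.

We first bound the overlap. In $\langle1_A\tau_\phi\rangle$, write $s_i=\operatorname{sgn}R+(s_i-\operatorname{sgn}R)$. Since $\langle uu^T\rangle=K$, the first part contributes at most $(\|K\|/N)^{1/2}$ in absolute value. For the second part, $|\langle1_A(s_i-\operatorname{sgn}R)u_i\rangle|\le2(\nu_iK_{ii})^{1/2}$. Thus, on $\Omega$, (8) and (15) give
$$|\langle1_A\tau_\phi\rangle|\le\frac2N\sum_i\phi_i\sqrt{\nu_i/D_i}+o(1)\le2\sqrt\eta\,\bar\phi+o(1).$$
Together with $\langle1_A\tau\rangle\ge\kappa$ and (18), this shows that on $\Omega$
$$\big\langle(\tau_\phi-\bar\phi\,\tau)^2\big\rangle\ge\big\langle1_A(\tau_\phi-\bar\phi\,\tau)\big\rangle^2\ge(\alpha\kappa/2)^2-o(1). \tag{19}$$

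Put $f_i=\phi_i-\bar\phi$. Applying Lemma 3 to $\phi$, $1$ and $\phi+1$ and polarizing gives
$$\frac1{\beta^2N}\sum_{i\ne j}f_if_j\hat J_{ij}J_{ij}=\big\langle(\tau_\phi-\bar\phi\,\tau)^2\big\rangle+o(1).$$
Since $\sum_if_i=0$, (A) gives $\sum_{i\ne j}f_if_jJ_{ij}^2=o(N)$. We may therefore replace $\hat J$ by $\hat J-aJ$ on the left. As $|f_i|\le1$, the Cauchy–Schwarz inequality and (19) give, on $\Omega$,
$$a\sqrt{r^{-2}-1}=\frac{\|\hat J-aJ\|_F}{\|J\|_F}\ge(\alpha\kappa/2)^2-o(1).$$
Because $a\le c$ with high probability, $r$ stays below one by a fixed amount, with probability at least $1-3\delta-o(1)$.

It remains to bound the slope, for which we show that $V$ is rarely small. On $\Omega$, the set $\mathcal I=\{i:\nu_i\le2\eta D_i\}$ has at least $\alpha N/2$ elements, by (15). Equip $\mathbb R^{\mathcal I}$ with the norm $|b|^2=\sum_iD_ib_i^2$, and consider two quadratic forms relative to this norm.

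* The form $b^TCb$ has an inverse of trace at most $\sum_{i\in\mathcal I}D_iK_{ii}\le|\mathcal I|$. It is therefore at least $|b|^2/4$ on a subspace of codimension at most $|\mathcal I|/4$.
* The form $\langle1_A(\sum_ib_i(s_i-\operatorname{sgn}R))^2\rangle$ has trace $\sum_{i\in\mathcal I}4\nu_i/D_i\le8\eta|\mathcal I|$. It is therefore at most $32\eta|b|^2$ on a subspace of codimension at most $|\mathcal I|/4$.

Intersecting these subspaces with $\{\sum_ib_i=0\}$ gives a subspace of dimension at least $\alpha N/4-1$ on which
$$\langle1_A(b\cdot s)^2\rangle\le128\,\eta\;b^TCb . \tag{20}$$

We now reweight the measure by a very small change of the couplings, an idea familiar from stochastic stability [21]. Let $T_t$ keep $\sigma$ fixed and add $2t\sigma_i\sigma_j/N^2$ to each $J_{ij}$, $i\neq j$. This multiplies $p$ by
$$\rho_t=e^{tR^2}/\langle e^{tR^2}\rangle ,$$
which lies in $[e^{-1},e]$ for $0\le t\le1$. Let $C_t$ be the new correlation matrix, and let $\lambda_1,\dots,\lambda_N>0$ be the eigenvalues of $KC_t$.

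Suppose that $(J,\sigma)\in\Omega$ and $1/n\le t\le1$. Outside $A$, Jensen's inequality gives $\rho_t\le e^{t(q^2-\langle R^2\rangle)}\le e^{-q^2/n}$. By (18) and (20), $b^TC_tb\le\lambda_0\,b^TCb$ on the subspace just constructed. By the min–max principle, at least $\alpha N/4-1$ of the $\lambda_k$ are at most $\lambda_0$. For large $N$, therefore,
$$\frac1N\sum_k\big(\lambda_k+\lambda_k^{-1}-2\big)\ge\frac\alpha5\big(\lambda_0+\lambda_0^{-1}-2\big)>0 . \tag{21}$$
On the other hand,
$$\frac1N\sum_k\lambda_k=\langle\rho_t\tau\rangle\le1+e\sqrt V .$$
Exchanging the two measures bounds $\frac1N\sum_k\lambda_k^{-1}$ in the same way, with the value of $V$ at the shifted couplings. By (21), there is an $\varepsilon>0$, independent of $N$, such that these two values of $V$ cannot both be at most $2\varepsilon$.

Let $\mathcal B=\Omega\cap\{V\le2\varepsilon\}$. We have shown that $T_t\mathcal B\cap\mathcal B=\emptyset$ for $1/n\le t\le1$. Since $T_t$ is a flow, the sets $T_{k/n}\mathcal B$, $k=1,\dots,n$, are pairwise disjoint.

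For each $\sigma$, the map $T_t$ is a translation of $J$. It does not decrease $p(\sigma)$, since $\rho_t(\sigma)\ge1$. On $\mathcal B$, for $0\le t\le1$, it lowers the logarithm of the Gaussian density of $J$ by at most $(\|J\|+1/N)/\beta^2\le4$. So each of the $n$ disjoint sets has probability at least $e^{-4}\mathbb P(\mathcal B)$, and $\mathbb P(\mathcal B)\le e^4/n<\delta$.

Hence $V>2\varepsilon$ with probability at least $1-4\delta$. By part 1, $a\ge1+\varepsilon$ with probability at least $1-4\delta-o(1)$. As $\delta$ was arbitrary, this and the bound on $r$ complete the proof of the theorem. ∎

In the remainder of this note, we compare the methods and include sampling noise. By part 1, Bethe and naive mean-field reconstruction have asymptotically the same slope. Bethe reconstruction has the smaller norm, so it is asymptotically at least as good in both $r$ and $d$. The contrast with the Sessak–Monasson formula [6] is sharper. At zero field that formula reads
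$$\hat J^{\rm SM}_{ij}=-K_{ij}+\operatorname{arctanh}C_{ij}-\frac{C_{ij}}{1-C_{ij}^2}=-K_{ij}-\sum_{k\ge1}\frac{2k}{2k+1}\,C_{ij}^{2k+1}\qquad(i\ne j). \tag{22}$$

**Proposition 1.** *For $\beta>1$, the reconstruction (22) of the model (1) has $r\to0$ and $d\to\infty$.*

*Proof.* Entrywise powers of $C$ are positive semidefinite with trace $N$. Also $|C_{ij}|\le1-1/\|K\|$ for $i\ne j$, since the smallest eigenvalue of $C$ is $1/\|K\|$. Hence
$$\Big|\sum_{i\ne j}J_{ij}C_{ij}^{2k+1}\Big|\le\|J\|\min\big(N,\;N^2e^{-2k/\|K\|}\big).$$
Summing over $k$ and using (10) gives $|\operatorname{tr}\hat J^{\rm SM}J|\le N^{1+o(1)}$.

The series in (22) has absolute value at least $\frac23|C_{ij}|^3$. By (14), $N^{-2}\sum_{i,j}C_{ij}^2=\langle R_{12}^2\rangle$ is bounded below with probability arbitrarily close to one. By Jensen's inequality and (11), the same holds for $\|\hat J^{\rm SM}\|_F/N$. Since $\|J\|_F$ is of order $\sqrt N$, both claims follow. ∎

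Finally, suppose that only $M$ independent samples $s^1,\dots,s^M$ from (1) are available. We set the magnetizations to their known value zero and use $C^{D}=\frac1M\sum_\mu s^\mu(s^\mu)^T$.

**Proposition 2.** *If $M\ge N^{1+\gamma}$ for a fixed $\gamma>0$, then $C^D$ is invertible with high probability. The theorem holds with $(C^D)^{-1}$ in place of $K$ in (2), and $V$ still given by (4).*

*Proof.* Given $J$, the vectors $K^{1/2}s^\mu$ have identity covariance and squared length at most $N\|K\|$. For $0<t<1$, the matrix Chernoff bound [22] gives
$$\mathbb P\big(\|K^{1/2}C^DK^{1/2}-I\|>t\ \big|\ J\big)\le2N\exp\Big(-\frac{t^2M}{3N\|K\|}\Big).$$
Take $t=N^{-\gamma/3}$. By (10), with high probability $C^D$ is invertible and $\|(C^D)^{-1}-K\|\le2t\|K\|=o(1)$. As $\theta$ is 1-Lipschitz, $\hat J$ changes by $o(\sqrt N)$ in Frobenius norm. So $a$, $r$ and $d$ change by $o(1)$. ∎

In conclusion, the overlap observed by Nguyen and Berg is not a finite-size effect. In the zero-field SK model, a single matrix inversion gives couplings that are correlated with the true ones at every temperature. The glass transition shows itself in two other ways: the couplings are systematically overestimated, by the factor $1+V$, and they acquire an error that no rescaling removes.

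Our constants are far from optimal, and we have not identified limiting laws for $a$ and $r$. We expect both to remain random for $\beta>1$ and to depend on the weights of the pure states. Another question concerns diluted spin glasses, where Bethe and TAP reconstruction differ at leading order. There the sum of (6) runs only over the edges of a graph, and it no longer forms a square.
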